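# Efficient estimation of counterfactual curves from sporadic visits: linearly many regressions suffice under fading memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual curve gives the mean outcome at each of $\tau$ follow-up times under a time-varying intervention. When outcomes are measured sporadically, sequentially doubly robust estimators of the curve, including time-smoothed ones, make no first-order use of measurements taken after the target time. If measurement has no direct effect, those measurements lower the efficiency bound, by a factor that can be arbitrarily large. Reaching the bound is a non-monotone missing data problem. The classical solution has a guarantee governed by the probability of a complete record, which is typically exponentially small in $\tau$.

We remove this dependence under three conditions: decisions depend only on the observed past, each single visit satisfies a positivity condition, and the influence of old measurements fades. The last condition allows Markov outcomes with arbitrarily strong serial dependence, and treatment and visit decisions driven by recent measurements. We prove that $O(\tau\log(1/\epsilon))$ exact observed-data regressions remove, in expectation, all but a fraction $\epsilon$ of the excess variance over the bound. The constant is large but free of $\tau$. With estimated regressions the method is sequentially doubly robust. It is efficient under product-rate conditions when the influence function has bounded second moment and the nuisance errors are $o(1/\tau)$. For finitely many outcome values, independent visits, and no treatment or covariates, the bound is attainable uniformly over all horizons. Without fading memory, attaining it can require a sample size exponential in $\tau$.

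## 1 Introduction

The generalized g-formula (Robins, 1986) identifies the effects of a wide class of time-varying interventions, including longitudinal modified treatment policies (LMTPs; Díaz et al., 2023). In electronic health records the outcome is recorded only when a patient attends a visit, so few patients contribute a measurement at any one time. An analyst who wants mean blood pressure at month 10 will want to use the readings from months 9 and 11 too. Parametric models of the curve allow this, at the risk of a bias that does not shrink with the sample size.

Susmann et al. (2025) seek the precision without the bias. They pool over time the regressions of the sequentially doubly robust (SDR) estimator (Luedtke et al., 2017; Rotnitzky et al., 2017; Díaz et al., 2023), and obtain the whole curve from $O(\tau)$ pooled regressions. Díaz (2026) uses the same strategy when visits depend on unobserved values. Pooling can improve the nuisance estimates, but it leaves the influence function unchanged, and the influence function for month 10 does not involve month 11. This is unavoidable in the nonparametric model, which lets the act of measuring change later outcomes.

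Often a measurement matters only through the decisions it informs. This *no direct effect* assumption is known to permit large efficiency gains (Robins et al., 2008; Liu et al., 2021). Liu et al. subtract from an initial estimator its projection on the mean-zero functions implied by the assumption. For continuous outcomes the optimal projection solves integral equations with no closed form, which they approximate by a sieve.

In our setting the assumption leads to a model with non-monotone missingness at random (Robins and Gill, 1997). The classical way to compute its efficient influence function is successive approximation (Robins et al., 1994; Tsiatis, 2006). Each iteration involves all $2^\tau$ visit patterns, and the standard bound on the number of iterations is proportional to the inverse probability of a complete record. Berrett (2024) constructs efficient estimators for non-monotone data by iterated nonparametric regression, using a complete sample and one unknown function per pattern. Sun and Tchetgen Tchetgen (2018) and Xu et al. (2025) give tractable approximations to the efficient estimator. These results do not show that the bound can be reached at polynomial cost in a long study where nobody attends every visit.

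We show that it can, provided each single visit satisfies a positivity condition and the influence of old measurements fades. Our main result, Theorem 1, bounds the gain from a joint correction over all visit patterns by a constant times the sum of the gains from $2\tau$ single regressions. The constant does not depend on $\tau$. No weak-dependence condition is needed: visits may be rare, outcomes may be almost perfectly correlated, and measurements may drive later treatments and visits. Theorem 2 turns this into a correction to the SDR estimator that uses $O(\tau\log(1/\epsilon))$ regressions and keeps sequential double robustness. The memory condition governs only the speed of convergence, and the bias bound does not use it.

The algorithm is a form of alternating projections (Bickel et al., 1993, Appendix A.4), run in random order as in Strohmer and Vershynin (2009) and Griebel and Oswald (2012). The new step is the bound on its rate. Its proof adapts the bisection and martingale methods for spectral gaps of spin systems (Nachtergaele, 1996; Martinelli, 1999; Cancrini et al., 2008).

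Section 2 gives the model and the target. Section 3 presents the efficiency bound, the main inequality, and the estimator. Section 4 studies the size of the gain and when it is attainable. Proofs are in the Supplemental Material.

## 2 Notation, model, and target parameter

The observed record is $X=(L_1,A_1,\dots,L_\tau,A_\tau,L_{\tau+1})\sim P$. The decision $A_s=(Z_s,R_s)$ consists of a treatment $Z_s$, which may include a censoring indicator, and an indicator $R_s$ that $Y_{s+1}$ is measured. We write $L_1=W_1$ and $L_{s+1}=(W_{s+1},Y^o_{s+1})$. The covariates $W_s$ are always observed, while $Y^o_{s+1}$ equals $Y_{s+1}$ if $R_s=1$ and a fixed symbol otherwise. The variable $Y_s$ may be a vector that contains sporadically measured confounders.

### 2.1 Notation

Overbars denote histories, and $H_s=(\bar L_s,\bar A_{s-1})$. We call $(R_s,Y^o_{s+1})$ *visit* $s$, and say it is attended if $R_s=1$. The map $e_s$ erases visit $s$ from a record: it sets $R_s=0$, deletes the measurement, and changes nothing else. The map $e_{\le b}$ erases visits $1,\dots,b$. Intervals such as $(a,c]$ are sets of integers.

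We write $Pf=E[f(X)]$, $P_n$ for the empirical distribution of $n$ independent records, $\|\cdot\|$ for the $L_2(P)$ norm, and $\Pi_{\mathcal U}$ for orthogonal projection on a closed subspace $\mathcal U$.

### 2.2 Model

**A1 (Ignorable decisions, no direct effect of measurement).** The density of $X$ is $\pi(x)q(x)$, where

$$
\pi(x)=\prod_{s=1}^\tau g_s(a_s\mid h_s),\qquad
q(x)=\int Q_1(w_1)\prod_{s=1}^\tau Q_{s+1}(w_{s+1},y_{s+1}\mid \bar w_s,\bar y_s,\bar z_s)\prod_{s:\,r_s=0}dy_{s+1}. \tag{1}
$$

The $g_s$ and $Q_s$ are arbitrary positive conditional densities. Their reference measures may depend on earlier values of $W$ and $Z$ only.

The restriction in A1 is that $Q_{s+1}$ does not involve $\bar r_s$. Death and loss to follow-up are covered by giving later variables a single possible value and drawing later $R_s$ by an artificial coin. All efficiency statements refer to the model defined by A1.

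**A2 (Positivity of a single visit).** For some $p\in(0,1)$ and all $x$ with $r_s=1$,

$$\omega_s(x):=\pi(e_sx)/\pi(x)\le (1-p)/p .$$

If there is no treatment and visits are attended independently with probability $p$, A2 holds with equality. If each $g_s$ lies in $[\gamma,1/\gamma]$ and involves only the last $k$ visits, it holds with $p$ depending only on $\gamma$ and $k$.

Let $q_{\le d}$ be the expression for $q$ in (1) with $\tau$ replaced by $d$, and let $q_{>d}=q/q_{\le d}$. Thus $q_{>d}$ is the product over $r>d$ of the densities of $L_{r+1}$ given $(A_r,H_r)$. For a given $k\ge1$, a *run* is a set of $k$ consecutive attended visits.

**A3 (Fading memory).** There are $k\ge1$ and $\Lambda\ge0$ such that, whenever $0\le b<d\le\tau$ and $x$ has a run in $(b,d]$:

1. $g_r(a_r\mid e_{\le b}h_r)=g_r(a_r\mid h_r)$ for all $r>d$;
2. $|\log q_{>d}(e_{\le b}x)-\log q_{>d}(x)|\le\Lambda(d-b)^{-2}$.

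A3 places no limit on the dependence on old treatments or on old values of $W$. Part 1 holds if decisions use only the $k$ most recent measurements and their dates. Part 2 holds in each of the following cases.

* The law of $(A_r,L_{r+1})$ given $H_r$ involves only the last $k$ visits. This is the kind of Markov condition that Susmann et al. (2025) suggest for scalability. Both parts hold, with $\Lambda=0$.
* Each $Q_{s+1}$ involves only the last $k$ outcomes. A run then separates earlier from later outcomes, so $\Lambda=0$, however strong the dependence.
* $(W_s,Y_s)$ is generated from a hidden Markov state whose transition densities, relative to a probability measure, lie in $[\gamma,1/\gamma]$. By Birkhoff's (1957) contraction theorem, the filters from two histories that agree after visit $b$ approach each other geometrically in Hilbert's projective metric. Hence $\Lambda$ depends only on $\gamma$.

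### 2.3 Counterfactual curves

Let $\mathsf d$ be an LMTP and write $Z_s^{\mathsf d}=\mathsf d(Z_s,H_s)$. For a scalar outcome, define

$$m_{t+1,t}(Z_t,H_t)=E[Y_{t+1}\mid R_t=1,Z_t,H_t],\qquad m_{t+1,s}(Z_s,H_s)=E[m_{t+1,s+1}(Z^{\mathsf d}_{s+1},H_{s+1})\mid Z_s,H_s].$$

Under the causal assumptions of Díaz et al. (2023), the counterfactual curve is $\theta(t+1)=E[m_{t+1,1}(Z_1^{\mathsf d},H_1)]$ for $t=1,\dots,\tau$.

Fix $t$ and write $\theta=\theta(t+1)$. Let $\varphi$ be the SDR transformation denoted $\varphi_{t+1,1}$ by Susmann et al. (2025). We assume throughout that $\varphi-\theta\in L_2(P)$ is the gradient of $\theta$ in the nonparametric model, as it is under their conditions. Their estimator has asymptotic variance $V_0=\operatorname{Var}(\varphi)$. Section 3 uses nothing else about $\theta$, so it also applies to contrasts between curves.

## 3 Efficient estimation with linearly many regressions

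We first describe the efficiency bound in terms of $2\tau$ simple subspaces. We then show that projections on these subspaces control the projection on their sum, and use this fact to build the estimator.

### 3.1 The efficiency bound

For $r_s=1$, (1) gives $q(e_sx)=\int q(x)\,dy_{s+1}$. Hence, for every nonnegative $f$,

$$E[(1-R_s)f(X)]=E[R_s\,\omega_s(X)f(e_sX)]. \tag{2}$$

Define $D_s=R_s\omega_s-(1-R_s)$. Then (2) says that $E[D_s\mid e_sX]=0$. The conditioning includes everything observed *after* visit $s$. Define the closed subspaces of $L_2(P)$

$$\mathcal V_s=\{D_s\,u(e_sX)\},\qquad \mathcal S_s=\{v(A_s,H_s):E[v\mid H_s]=0\}.$$

Projection on each requires one regression on observed data:

$$\Pi_{\mathcal V_s}f=D_s\frac{E[D_sf\mid e_sX]}{E[D_s^2\mid e_sX]},\qquad \Pi_{\mathcal S_s}f=E[f\mid A_s,H_s]-E[f\mid H_s]. \tag{3}$$

The $\mathcal S_s$ are mutually orthogonal, but the $\mathcal V_s$ are not. Put $\mathcal S=\sum_s\mathcal S_s$ and $\mathcal T=\sum_s(\mathcal V_s+\mathcal S_s)$. The next statement is a visit-by-visit form of the usual projection formula for data coarsened at random (Robins et al., 1994).

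**Proposition 1 (Efficiency bound).** *Under A1 and A2, $\mathcal T$ is closed and the efficient influence function of $\theta$ is $\varphi^*-\theta$, where*

$$\varphi^*=\varphi-\Pi_{\mathcal T}\varphi+\Pi_{\mathcal S}\varphi .$$

We write $V^*=\operatorname{Var}(\varphi^*)$. The difficulty lies in computing $\Pi_{\mathcal T}$.

### 3.2 An inequality free of the horizon

**Theorem 1 (Single regressions control the full projection).** *Assume A1–A3, and let*

$$C=\exp\big[300\{\Lambda+k\log(2/p)\}^2\big].$$

*For every $\tau$, each $\zeta\in\mathcal T$ can be written as $\sum_s(\zeta_s+v_s)$, with $\zeta_s\in\mathcal V_s$, $v_s\in\mathcal S_s$ and $\sum_s(\|\zeta_s\|^2+\|v_s\|^2)\le C\|\zeta\|^2$. Consequently, for all $f\in L_2(P)$,*

$$\|\Pi_{\mathcal T}f\|^2\le C\sum_{s=1}^\tau\big(\|\Pi_{\mathcal V_s}f\|^2+\|\Pi_{\mathcal S_s}f\|^2\big). \tag{4}$$

*Under A1 and A2 alone, the same conclusions hold with $C=(\tau+1)p^{-\tau}$.*

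The second constant reflects the inverse probability of a complete record. The first depends neither on the horizon nor on the dimension of the variables. For Markov outcomes it does not depend on the transition law at all.

### 3.3 A sequentially doubly robust estimator

Use a training sample to obtain an initial transformation $\hat\varphi$, for example by the algorithm of Susmann et al. (2025), and conditional densities $\hat g_s$. Let $\hat\pi$ and $\hat D_s$ be computed from the $\hat g_s$. For a function $f$ of the record, define two operations, each fitted on the training sample by any regression method.

* $\mathrm{Visit}_s(f)$: regress $f/\hat D_s$ on $e_sX$ with weights $\hat D_s^2$ to obtain $\hat u$. Return $\hat D_s\hat u(e_sX)$.
* $\mathrm{Decision}_s(f)$: regress $f$ on $(A_s,H_s)$ to obtain $\hat u$. Return $\hat u(A_s,H_s)-\int\hat u(a,H_s)\hat g_s(a\mid H_s)\,da$.

> **Algorithm 1: SDR estimator corrected with later visits**
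>
> 1. Set $\zeta\gets\sum_{s=1}^\tau\mathrm{Decision}_s(\hat\varphi)$.
> 2. Repeat $K$ times: draw one of the $2\tau$ operations uniformly at random, apply it to $\hat\varphi-\zeta$, and add the result to $\zeta$.
> 3. For $s=\tau,\dots,1$, set $\zeta\gets\zeta-\mathrm{Decision}_s(\zeta)$. Call the result $\hat\zeta$.
> 4. Return $\hat\theta=P_n(\hat\varphi-\hat\zeta)$, computed on held-out data.

The algorithm fits $K+2\tau$ regressions and does not need to know $k$, $p$ or $\Lambda$. The same random order can serve every target time. The regressions can therefore be pooled over $t$, giving $K+2\tau$ pooled regressions for the whole curve.

Define the *error* of a regression as the square root of its excess risk under $P$, for the squared loss stated above, relative to the best measurable function. We condition on the training sample and write $|\!|\!|f|\!|\!|^2$ for the mean of $\|f\|^2$ over the random order. Let $\delta$ bound the root mean square, over that order, of the error of each regression. Let $\xi_s$ be the error of the regression for time $s$ in Step 3, and put $\eta=\sum_s\sup|\log(\hat g_s/g_s)|$.

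**Theorem 2 (Convergence and robustness).** *Assume A1 and A2, and let $C\ge1$ satisfy (4). Suppose that $\eta<\infty$, $\delta<\infty$ and $\hat\varphi\in L_2(P)$.*

*(a) If $\hat g=g$, $\hat\varphi=\varphi$ and $\delta=0$, then $\operatorname{Var}(\varphi-\hat\zeta)\le V_0$ for every order. The mean of this variance over the order is at most*

$$V^*+e^{-K/(2C\tau)}(V_0-V^*).$$

*(b) For every $K$ and every order, the bias added by the correction satisfies*

$$|P\hat\zeta|\le e^{\eta}\sum_{s=1}^\tau\|\hat g_s/g_s-1\|\;\xi_s .$$

*(c) There is a universal constant $c_0$ such that, if $\eta\le1/(c_0C\tau)$,*

$$|\!|\!|\hat\varphi-\hat\zeta-\varphi^*|\!|\!|\le c_0\Big\{e^{-K/(8C\tau)}\|\varphi\|+C\tau\big(\delta+\|\hat\varphi-\varphi\|+\eta\|\varphi\|\big)\Big\}.$$

By (a), $K=\lceil2C\tau\log(1/\epsilon)\rceil$ steps leave at most a fraction $\epsilon$ of the excess variance on average. Under A3 this number is linear in $\tau$. By (b), the correction has mean zero if at each time either $\hat g_s$ or the Step 3 regression is correct. The regressions of Step 2 do not need to be correct for this.

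**Corollary 1 (Efficiency).** *Let Algorithm 1 be cross-fitted over a fixed number of folds. Suppose that either $P$ is fixed and satisfies A1 and A2, or $P$ and $\tau$ vary with $n$, A1–A3 hold with fixed $(p,k,\Lambda)$, and $\|\varphi\|$ is bounded. Suppose that $K/\tau\to\infty$ and, in each fold,*

$$\tau(\delta+\eta+\|\hat\varphi-\varphi\|)=o_P(1),\qquad |P\hat\varphi-\theta|+\sum_s\|\hat g_s/g_s-1\|\,\xi_s=o_P(n^{-1/2}).$$

*Then $\hat\theta-\theta=(P_n-P)\varphi^*+o_P(n^{-1/2})$. If $P$ is fixed and the conditions hold for every $t$, the estimated curve is jointly asymptotically normal and efficient.*

The term $P\hat\varphi-\theta$ is the usual second-order remainder of the initial SDR estimator. At a fixed horizon, the Step 2 regressions need only be consistent, at any rate.

## 4 Size and attainability of the gain

In this section there is no treatment and there are no covariates. Visits are attended independently with known probability $p$, so $\theta=E[Y_{t+1}]$.

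**Proposition 2 (The gain is unbounded).** *Let the outcomes form a stationary Gaussian first-order autoregression with unit variance and lag-one correlation $\varrho$, and let $\tau\ge2$.*

*(a) For $t=1$, we have $V_0=1/p$ and $\limsup_{\varrho\uparrow1}V^*\le1+1/\{p(\tau-1)\}$.*

*(b) If $\varrho=e^{-p}$ and $p\le1/4$, then $V_0/V^*\ge\log(1/p)/75$ for every $t\le\tau-1/p$.*

Both examples satisfy A3 with $k=1$ and $\Lambda=0$. In (a), a long follow-up recovers nearly the precision of complete measurement. Part (b) shows that the gain is also unbounded at interior times, where the SDR estimator already uses the earlier measurements.

The next result makes no assumption about the accuracy of regressions.

**Theorem 3 (Attainability at long horizons).**

*(a) Fix $p$, $k$, $\Lambda$ and a finite set $\mathcal Y\subset[0,1]$. Let $\mathcal P$ contain all laws of this section, of every horizon, that have outcomes in $\mathcal Y$ and satisfy A1 and A3. There are unbiased estimators such that*

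$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\ \max_t\ \{n\,\mathbb E(\hat\theta-\theta)^2-V^*\}\le0 .$$

*(b) Fix $p$. For each $\tau\ge2$ there is a family $\{P_\beta:\beta\in\mathbb R\}$ with Gaussian outcomes, satisfying A1 and A2, for which the following holds at $t=\tau$. If $\tau\to\infty$ and $np^\tau\to0$, then*

$$\liminf\ \inf_{\hat\theta}\ \sup_\beta\ \frac{n\,\mathbb E_\beta(\hat\theta-\theta)^2}{V^*(P_\beta)}\ge1+(1-p)^3 .$$

Thus some condition such as A3 is needed. Without it, no estimator need come close to the bound while complete records are absent, even if the law is known up to one real parameter.

## 5 Discussion

Later measurements can improve the estimate of a counterfactual curve to first order, with no model for the shape of the curve. Under A1–A3, any fixed fraction of this gain costs $O(\tau)$ accurate regressions, the same order as the pooled SDR estimator.

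The price is A1. Any effect of a clinical encounter on the patient must be recorded in $Z_s$, or the correction may be biased. The restrictions (2) concern observed data and so can be checked. For a continuous treatment the method needs conditional densities, whereas the initial estimator needs only density ratios.

The results have other limits. The constant in Theorem 1 is far too large to guide the choice of $K$, which is better chosen by held-out variance. We do not know whether it can be made polynomial in $1/p$. A3 is a uniform condition, and does not in general cover unobserved subject-level effects or unbounded hidden states. Theorem 2 takes the accuracy of the regressions as given, and we remove that premise only in the setting of Theorem 3(a). We have not studied the method numerically.

## Supplemental Material

### S1 Preliminary lemmas and proof of Proposition 1

This section uses only A1 and A2. For a set $I$ of times, let $\mathcal S_I=\sum_{s\in I}\mathcal S_s$. Let $\mathcal T_{>a}=\sum_{s>a}(\mathcal V_s+\mathcal S_s)$. For $r>d$, both $\mathcal V_r$ and $\mathcal S_r$ are stable under multiplication by bounded functions of $H_{d+1}$. Applying (2) to functions of $H_s$ gives $\rho_s:=P(R_s=1\mid H_s)\ge p$. We also use the identity

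$$\pi D_s=(2R_s-1)\,\pi\circ e_s. \tag{5}$$

**Lemma 1 (Change of decision rule).** *Let $g_r'$ be conditional densities, let $\ell_r=\prod_{j\le r}g_j'/g_j$, and suppose $\ell=\ell_\tau$ is bounded. Then $\ell_r-\ell_{r-1}\in\mathcal S_r$. If $v(A_s,H_s)$ is centered under $g_s'$ and $\ell v\in L_2(P)$, then $\ell v\in\mathcal S$.*

*Proof.* Since $E[g_r'/g_r\mid H_r]=1$, we have $\ell_r=E[\ell\mid A_r,H_r]$ and $E[\ell_r\mid H_r]=\ell_{r-1}$. This gives the first claim. For the second, write $\ell v=\ell_sv+\sum_{r>s}(\ell_r-\ell_{r-1})v$. The terms lie in $\mathcal S_s,\dots,\mathcal S_\tau$ respectively. ∎

The main tool is an operator that moves a function onto the records where visit $s$ is attended:

$$F_sf=f+D_s\,(f\circ e_s)=R_s\{f+\omega_s\,(f\circ e_s)\}.$$

**Lemma 2 (Forcing a visit).**

*(a) $f-F_sf\in\mathcal V_s$, and both $\|F_sf\|^2$ and $\|f-F_sf\|^2$ are at most $\|f\|^2/p$.*

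*(b) $F_s\mathcal V_s=\{0\}$ and $F_s\mathcal V_r\subset\mathcal V_r$. Also, $F_s$ commutes with multiplication by functions of $(R_r)_{r\ne s}$.*

*(c) If $s>a$, then $F_s\mathcal S_{(a,\tau]}\subset\mathcal S_{(a,\tau]}$.*

*(d) Let $f\perp\mathcal V_s$ for all $s$ in an interval of $m$ times, and let $G$ be the event that this interval contains a run. Then $\|1_{G^c}f\|^2\le(1-p^k)^{\lfloor m/k\rfloor}\|f\|^2$.*

*Proof.* (a) By Cauchy–Schwarz, $(F_sf)^2\le R_s(1+\omega_s)\{f^2+\omega_s(f\circ e_s)^2\}$. Now use $1+\omega_s\le1/p$ and (2). In the same way, $E[D_s^2(f\circ e_s)^2]\le p^{-1}E[(1-R_s)f^2]$.

(b) By (5), a square-integrable $f$ lies in $\mathcal V_r$ exactly when $\pi f=(2R_r-1)u(e_rX)$ for some $u$. The claims follow from $\pi F_sf=R_s\{\pi f+(\pi f)\circ e_s\}$.

(c) Let $v\in\mathcal S_j$ with $j>a$, and put $u=v\circ e_s$ and $m=\max(j,s)$. For $r\ge s$, let $\omega_{s,r}$ be the product of the first $r$ factors of $\pi(e_sx)/\pi(x)$. Then

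$$D_su=\{R_s\omega_{s,m}-(1-R_s)\}u+\sum_{r>m}R_s(\omega_{s,r}-\omega_{s,r-1})u .$$

The partial sums are the conditional expectations of $D_su$ given $(A_r,H_r)$, so all terms are square integrable. As in Lemma 1, the term indexed by $r$ lies in $\mathcal S_r$.

It remains to show that the first term lies in $\mathcal S_m$. If $j\le s$, then $u$ is a function of $(Z_s,H_s)$, and $R_s\omega_{s,s}-(1-R_s)$ has mean zero given $(Z_s,H_s)$. If $j>s$, then $E[(1-R_s)u\mid H_j]=(1-R_s)E[v\mid H_j]=0$, and

$$E[R_s\omega_{s,j}u\mid H_j]=R_s\omega_{s,j-1}\int v(a_j,e_sH_j)\,g_j(a_j\mid e_sH_j)\,da_j=0 .$$

(d) Let $\Omega$ be an event determined by $(R_r)_{r\neq s}$. Orthogonality of $f$ to $1_\Omega D_s(f\circ e_s)$ gives

$$E[1_\Omega(1-R_s)f^2]=E[1_\Omega R_s\omega_sf\,(f\circ e_s)].$$

By Cauchy–Schwarz, A2 and (2), it follows that $E[1_\Omega(1-R_s)f^2]\le\frac{1-p}{p}E[1_\Omega R_sf^2]$. So under the probability measure proportional to $f^2dP$, each visit in the interval is attended with probability at least $p$ given the other indicators. Apply this in turn to $\lfloor m/k\rfloor$ disjoint blocks of length $k$. ∎

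**Proof of Proposition 1.** Let $F=F_\tau\cdots F_1$. By Lemma 2, $f-Ff\in\mathcal T$ for every $f$, and $F\mathcal T\subset\mathcal S$. So $\mathcal T=\{f:Ff\in\mathcal S\}$, which is closed.

Let $\bar P$ be the joint law of $X$ and the unmeasured outcomes, with density $\pi\prod_sQ_s$. The tangent space is the closed span of $\mathcal S$ and the functions $\psi=\bar E[\kappa\mid X]$. Here $\kappa=\sum_s\kappa_s$, and $\kappa_s(\bar w_s,\bar y_s,\bar z_{s-1})$ is square integrable and centered under $Q_s$. We show that these $\psi$ are exactly the mean-zero elements of $\mathcal T^\perp$.

By (5), $\psi\perp\mathcal V_s$ is equivalent to

$$(\psi q)(e_sx)=\int(\psi q)(x)\,dy_{s+1}\quad\text{for almost every }x\text{ with }r_s=1. \tag{6}$$

If $\psi=\bar E[\kappa\mid X]$, then $\psi q$ is the integral of $\kappa\prod_sQ_s$ over the unmeasured outcomes, so (6) holds. Also $\psi\perp\mathcal S$, because the $\kappa_s$ and the elements of the $\mathcal S_r$ are martingale differences at different steps under $\bar P$.

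Conversely, let $\psi\perp\mathcal T$ have mean zero. Let $\kappa(\bar w,\bar y,\bar z)$ be its restriction to complete records. By A2, the sum of $\pi$ over all visit patterns is at most $p^{-\tau}$ times its value at the complete pattern. Hence $\kappa\in L_2(\bar P)$, and iterating (6) gives $\psi=\bar E[\kappa\mid X]$.

Let $P'$ be the law with decision rules $g_s'=R_sg_s/\rho_s$, under which every visit is attended. By Lemma 1 and $\psi\perp\mathcal S$, the function $\kappa$ has mean zero under $P'$ and is orthogonal to every decision score of $P'$. Its martingale expansion under $P'$ is therefore of the form $\sum_s\kappa_s$. The law of $(\bar W,\bar Y,\bar Z)$ under $\bar P$ is at most $p^{-\tau}$ times its law under $P'$, so each $\kappa_s\in L_2(\bar P)$.

The orthogonal complement of the tangent space among mean-zero functions is thus $\mathcal T\ominus\mathcal S$. Removing this component from $\varphi-\theta$ proves the proposition. ∎

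### S2 Proof of Theorem 1

The proof has three steps. Forcing a run splits an element of $\mathcal T$ into an earlier and a later part at bounded cost. Repeated splitting gives a constant that is polynomial in the length of the window. Averaging over many splitting points then removes the dependence on the length.

Put $B=e^\Lambda(2/p)^k$. Then $B\ge2$, and each of $\Lambda$, $k$ and $kp^{-k}$ is at most $B$.

#### S2.1 A comparison measure

Let $0\le b<d\le\tau$. Let $G$ be an event, determined by $(R_s)_{b<s\le d}$, on which $(b,d]$ contains a run. Define the *comparison measure* for $(b,d,G)$ by

$$\frac{dP^\circ}{dP}=1_G\,\frac{q_{>d}(e_{\le b}X)}{q_{>d}(X)} .$$

By A3, this ratio lies within $\exp\{\pm\Lambda(d-b)^{-2}\}$ on $G$. The measures $P^\circ$ and $1_GP$ give the same law to $H_{d+1}$. We identify $L_2(P^\circ)$ with the functions in $L_2(P)$ that vanish off $G$.

**Lemma 3 (Separation).** *Let $s\le b$ and $r>d$, and let $\mathcal U$ be $1_G\mathcal V_r$ or $1_G\mathcal S_r$.*

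*(a) $E^\circ[\alpha\mid H_{d+1}]=0$ for all $\alpha\in\mathcal U$.*

*(b) On $G$, $D_s$ is a function of $H_{d+1}$. The map $E^\circ[\,\cdot\mid H_{d+1}]$ preserves $1_G\mathcal V_s$.*

*(c) In $L_2(P^\circ)$, both the orthogonal projection on $1_G\mathcal V_s$ and the adjoint of $F_s$ preserve $\mathcal U$.*

*Proof.* Write $X_{>d}$ for the part of the record after $H_{d+1}$. On $G$, part 1 of A3 shows that $g_r$ and $D_r$ do not involve visits $1,\dots,b$. It also shows that the factors of $\omega_s$ after time $d$ equal one. Under $P^\circ$, the law of $X_{>d}$ given $H_{d+1}=h$ is its law under $P$ given $H_{d+1}=e_{\le b}h$. Identity (2) for visit $r$ holds conditionally on each such history, and so does the centering that defines $\mathcal S_r$. This proves (a).

Under $P^\circ$, visit $s$ and $X_{>d}$ are independent given $e_sH_{d+1}$. Hence $E^\circ[u(e_sX)\mid H_{d+1}]$ is a function of $e_sH_{d+1}$, which proves (b).

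The same independence gives

$$\alpha':=E^\circ[D_s\alpha\mid e_sX]=\int D_s(h')\,\alpha(h',X_{>d})\,P^\circ(dh'\mid e_sH_{d+1}).$$

Since $D_r$ and $g_r$ do not vary with $h'$, the function $\alpha'$ has the form that defines $\mathcal U$. The two operators in (c) send $\alpha$ to

$$\frac{D_s\,\alpha'}{E^\circ[D_s^2\mid e_sX]}\qquad\text{and}\qquad\alpha+\frac{(1-R_s)\,\alpha'}{P^\circ(R_s=0\mid e_sX)} .$$

The multipliers of $\alpha'$ are functions of $H_{d+1}$, so the form is preserved. Both operators are bounded, so the results are square integrable. ∎

#### S2.2 Windows

Call $(a,c]$ a *window* if $0\le a<c\le\tau$ and either $c=\tau$ or $c-a\ge k$. Let $J_c=(c-k,c]$ for $c<\tau$, and let $J_\tau=\emptyset$. Let $G_c$ be the event that every visit in $J_c$ is attended. Define $\mathcal T(a,c]$ as the set of sums

$$\sum_{s\in(a,c]\setminus J_c}\zeta_s+v,\qquad \zeta_s\in\mathcal V_s,\quad v\in\mathcal S_{(a,c]},$$

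in which every $\zeta_s$ and $v$ vanishes off $G_c$. In particular, $\mathcal T(a,\tau]=\mathcal T_{>a}$. For a set $I$ of times, define the cost

$$N_I(\zeta)=\inf\Big\{\Big(\sum_{s\in I}\|\zeta_s\|^2+\|v_s\|^2\Big)^{1/2}:\ \zeta=\sum_{s\in I}(\zeta_s+v_s),\ \zeta_s\in\mathcal V_s,\ v_s\in\mathcal S_s\Big\}.$$

The cost satisfies the triangle inequality and does not increase when $I$ is enlarged. For $v\in\mathcal S_I$, orthogonality gives $N_I(v)\le\|v\|$.

**Lemma 4 (Crude bound).** *For a window of length $l=c-a$, the space $\mathcal T(a,c]$ is closed, and its elements satisfy $N_{(a,c]}(\zeta)^2\le(l+1)p^{-l}\|\zeta\|^2$. If $c=\tau$, this holds without A3.*

*Proof.* Let $s\in(a,c]\setminus J_c$, and let $v\in\mathcal S_{(a,c]}$ vanish off $G_c$. By Lemma 2, $F_sv$ lies in $\mathcal S_{(a,\tau]}$ and vanishes off $G_c$. It is a function of $H_{c+1}$: this is trivial if $c=\tau$, and follows from Lemma 3(b) for $(c-k,c,G_c)$ otherwise. Hence $F_sv\in\mathcal S_{(a,c]}$.

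List $(a,c]\setminus J_c$ as $s_1,\dots,s_j$, and write

$$\zeta=\sum_{i=1}^j(1-F_{s_i})F_{s_{i-1}}\cdots F_{s_1}\zeta+F_{s_j}\cdots F_{s_1}\zeta. \tag{7}$$

The $i$th term lies in $\mathcal V_{s_i}$. By Lemma 2(b) and the previous paragraph, the last term lies in $\mathcal S_{(a,c]}$. Each term has squared norm at most $p^{-l}\|\zeta\|^2$, which gives the bound. Equation (7) also shows that a function vanishing off $G_c$ belongs to $\mathcal T(a,c]$ exactly when the last term lies in $\mathcal S_{(a,c]}$. This is a closed condition. ∎

Write $\Pi_{>d}$ for the projection on $\mathcal T_{>d}$, with $\Pi_{>d}=0$ for $d\ge\tau$.

**Lemma 5 (Splitting).** *Let $(a,b]$ and $(b,c]$ be windows, and let $\zeta\in\mathcal T(a,c]$. Then $\zeta=\zeta^0+\zeta^-+\zeta^+$, with $\zeta^-\in\mathcal T(a,b]$, $\zeta^+\in\mathcal T(b,c]$ and*

$$\max\{N_{(a,c]}(\zeta^0),\ \|\zeta^-\|,\ \|\zeta^+\|\}\le B^2\|\zeta\| .$$

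*If $c=\tau$, then also $N_{(a,b]}(\zeta^0)\le B^2\|\zeta\|$. If $c=\tau$ and $\zeta\perp\mathcal T_{>b}$, then in addition*

$$\|\Pi_{>d}\zeta^+\|\le B^8(d-b)^{-2}\|\zeta\|\qquad\text{for all }d\ge b+B. \tag{8}$$

*Proof.* Take $\|\zeta\|=1$.

*Forcing a run.* Let $F$ be the product of the $F_s$ over $s\in J_b$, and put $\psi=F\zeta$. As in (7), $\|\psi\|\le p^{-k/2}$ and $N_{J_b}(\zeta-\psi)\le k^{1/2}p^{-k/2}$. By Lemma 2(b) and the proof of Lemma 4,

$$\psi=\sum_{a<s\le b-k}\psi_s+\sum_{s\in(b,c]\setminus J_c}\psi_s+v,$$

where $\psi_s\in\mathcal V_s$ and $v\in\mathcal S_{(a,c]}$ all vanish off $G_b\cap G_c$. Put $v^-=E[v\mid H_{b+1}]$. This lies in $\mathcal S_{(a,b]}$ and vanishes off $G_b$.

Let $P^\circ$ be the comparison measure for $(b-k,b,G_b)$, and let a bar denote $E^\circ[\,\cdot\mid H_{b+1}]$. By Lemma 3(a) and (b),

$$\bar\psi=\sum_{s\le b-k}\bar\psi_s+v^-,\qquad\bar\psi_s\in1_{G_b}\mathcal V_s .$$

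Define $\chi=\prod_{s\in J_c}(R_s/\rho_s)-1$, which is zero if $c=\tau$. By Lemma 1, $\chi\in\mathcal S_{J_c}$. Also $|\chi|\le p^{-k}$, and $1+\chi$ vanishes off $G_c$. On $G_b$, part 1 of A3 shows that $\chi$ does not involve visits $1,\dots,b-k$. Set

$$\psi'=\psi-\chi\bar\psi=\underbrace{\sum_{s\le b-k}(\psi_s-\chi\bar\psi_s)+v^-}_{\psi^-}+\underbrace{\sum_{s>b}\psi_s+\{v-(1+\chi)v^-\}}_{\psi^+}.$$

Then $\psi^-\in\mathcal T(a,b]$. The term in braces equals $(v-v^-)-\chi v^-$, so it lies in $\mathcal S_{(b,c]}$, and it vanishes off $G_b\cap G_c$. Hence $\psi^+$ lies in the closed subspace $\mathcal R=1_{G_b}\mathcal T(b,c]$ of $\mathcal T(b,c]$.

*Controlling the norms.* Let $\Pi^\circ$ be the orthogonal projection on $\mathcal R$ in $L_2(P^\circ)$. By Lemma 3(a), $\Pi^\circ v^-=0$. For $s\le b-k$, the $P^\circ$-projection on $1_{G_b}\mathcal V_s$ commutes with multiplication by $1_{G_c}$, so by Lemma 3(c) it preserves $\mathcal R$. It therefore commutes with $\Pi^\circ$, and $\Pi^\circ$ preserves $1_{G_b}\mathcal V_s$. Define

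$$\zeta^+=\Pi^\circ\psi',\qquad\zeta^-=(1-\Pi^\circ)\psi'=(1-\Pi^\circ)\psi^-,\qquad\zeta^0=(\zeta-\psi)+\chi\bar\psi .$$

Then $\zeta^+\in\mathcal T(b,c]$ and $\zeta^-\in\mathcal T(a,b]$. The function $\chi\bar\psi$ lies in $\mathcal S_{(b,c]}$ and has norm at most $e^{\Lambda/2}p^{-3k/2}$. Hence

$$N_{(a,c]}(\zeta^0)\le(k^{1/2}+1)e^{\Lambda/2}p^{-3k/2}\le B^2,\qquad\|\zeta^\pm\|\le e^\Lambda\|\psi'\|\le2e^{3\Lambda/2}p^{-3k/2}\le B^2 .$$

If $c=\tau$, then $\zeta^0=\zeta-\psi$ uses only times in $J_b$.

*Proof of (8).* Now $c=\tau$, so $\psi'=\psi$. We may assume $d<\tau$. Put $m=d-b\ge B$ and $\epsilon=e^{\Lambda/m^2}-1$, so that $\epsilon\le2B/m^2\le1$. Fix $\alpha\in\mathcal T_{>d}$ with $\|\alpha\|=1$. We bound the two terms of $E[\zeta^+\alpha]=E[\psi\alpha]-E[\zeta^-\alpha]$.

On $G_b$, factor $dP^\circ/dP=\lambda_1\lambda_2$, with $\lambda_2=q_{>d}(e_{\le b-k}X)/q_{>d}(X)$. Then $|\lambda_2-1|\le\epsilon$, and $\lambda_1$ is a function of $H_{d+1}$ that is bounded above and away from zero. So $1_{G_b}\alpha/\lambda_1\in\mathcal R$. Since $\zeta^-$ is $P^\circ$-orthogonal to $\mathcal R$, we get $E[\zeta^-\lambda_2\alpha]=0$. Therefore $|E[\zeta^-\alpha]|\le\epsilon B^2$.

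Next let $G$ be the event that $(b,d]$ contains a run. Let $P^\bullet$ be the comparison measure for $(b,d,G)$, with density $\lambda_3$ on $G$, and put $\tilde\zeta=1_G\zeta/\lambda_3$. Since $\zeta\perp\mathcal T_{>b}$, the function $\tilde\zeta$ is $P^\bullet$-orthogonal to $1_G\mathcal T_{>d}$. By Lemma 3(c), so is $F\tilde\zeta$. Thus $E[\lambda_3(F\tilde\zeta)\alpha]=0$, and

$$|E[(F\tilde\zeta)\alpha]|\le\epsilon\|F\tilde\zeta\|\le2\epsilon B .$$

By Lemma 2(d),

$$\|1_{G^c}\zeta\|\le\exp\{-p^km/(4k)\}\le e^{-m/(4B)}\le16B^2/m^2 .$$

So $\|F(\zeta-\tilde\zeta)\|\le B(\epsilon+16B^2/m^2)$. Adding the three bounds gives

$$|E[\zeta^+\alpha]|\le\epsilon B^2+3\epsilon B+16B^3/m^2\le21B^3/m^2\le B^8/m^2 .\qquad∎$$

#### S2.3 Bisection

Let $\Gamma(l)$ be the least number $\Gamma\ge1$ such that $N_{(a,c]}(\zeta)\le\Gamma\|\zeta\|$ for all windows of length at most $l$ and all $\zeta\in\mathcal T(a,c]$. Lemma 4 gives $\Gamma(2k)\le B$.

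For $j\ge2$, a window with length in $(2^{j-1}k,2^jk]$ splits at its midpoint into two windows of length at most $2^{j-1}k$. By Lemma 5, $\Gamma(2^jk)\le3B^2\,\Gamma(2^{j-1}k)$. Since $3\le B^2$,

$$\Gamma(2^jk)\le B^{4j}\qquad(j\ge1). \tag{9}$$

#### S2.4 Averaging over splitting points

Put $m=\lceil B^{10}\rceil$ and $M=m^2$. The operators $\mathsf P_j=\Pi_{>jM}-\Pi_{>(j+1)M}$, $j\ge0$, are mutually orthogonal projections with sum $\Pi_{\mathcal T}$. Fix $\zeta\in\mathcal T$. Let $\zeta^{(j)}=\mathsf P_j\zeta$ and $I_j=(jM,(j+2)M]\cap(0,\tau]$.

If $(j+2)M>\tau$, set $\sigma_j=0$. Otherwise apply Lemma 5 to $\zeta^{(j)}\in\mathcal T(jM,\tau]$ at each of the $m$ points

$$b_i=(j+1)M+im,\qquad0\le i<m .$$

Call the resulting later parts $\zeta^+_{j,i}$, and set $\sigma_j=m^{-1}\sum_i\zeta^+_{j,i}$. In both cases,

$$N_{I_j}(\zeta^{(j)}-\sigma_j)\le2B^2\,\Gamma(2M)\,\|\zeta^{(j)}\| .$$

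Each time lies in at most two of the $I_j$. So, with $\sigma=\sum_j\sigma_j\in\mathcal T$,

$$N_{(0,\tau]}(\zeta-\sigma)\le2\sqrt2\,B^2\,\Gamma(2M)\,\|\zeta\|. \tag{10}$$

We claim that $\|\sigma\|\le\|\zeta\|/2$. Since $\zeta^{(j)}\perp\mathcal T_{>b_i}$, the bound (8) applies to every $\zeta^+_{j,i}$. For $i<i'$ we have $\zeta^+_{j,i'}\in\mathcal T_{>b_i+m}$, so $|E[\zeta^+_{j,i}\zeta^+_{j,i'}]|\le B^{10}m^{-2}\|\zeta^{(j)}\|^2$. Therefore

$$\|\sigma_j\|^2\le(B^4/m+B^{10}/m^2)\,\|\zeta^{(j)}\|^2\le\|\zeta^{(j)}\|^2/16 .$$

For $l\ge2$ we have $(j+l)M-b_i\ge(l-1)m$, so (8) also gives

$$\|\mathsf P_{j+l}\sigma_j\|\le B^8m^{-2}(l-1)^{-2}\|\zeta^{(j)}\| .$$

Because $\sigma_j\in\mathcal T_{>(j+1)M}$, we can write $\sigma=\sum_{l\ge1}\sum_j\mathsf P_{j+l}\sigma_j$. For each $l$ the inner sum is orthogonal. Hence $\|\sigma\|\le(1/4+2B^8/m^2)\|\zeta\|\le\|\zeta\|/2$, as claimed.

Let $\Gamma_*$ be the supremum of $N_{(0,\tau]}$ over the unit ball of $\mathcal T$. It is finite by Lemma 4. By (10) and the claim,

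$$\Gamma_*\le2\sqrt2B^2\,\Gamma(2M)+\Gamma_*/2,$$

so $\Gamma_*\le B^5\Gamma(2M)$. Since $2M\le B^{23}$, we may use (9) with $j=\lceil23\log_2B\rceil\le24\log_2B$. This gives

$$\Gamma_*^2\le B^{202\log_2B}<\exp\{300(\log B)^2\},$$

which proves the stated decomposition. Without A3, use (7) on $(0,\tau]$ instead.

Finally, decompose $\zeta=\Pi_{\mathcal T}f$. Then

$$\|\zeta\|^2=\sum_s\big(E[\zeta_s\,\Pi_{\mathcal V_s}f]+E[v_s\,\Pi_{\mathcal S_s}f]\big),$$

and Cauchy–Schwarz gives (4). ∎

### S3 Proofs of Theorem 2 and Corollary 1

Let $\mathcal U$ be drawn uniformly from the $2\tau$ spaces $\mathcal V_s$ and $\mathcal S_s$. For $\Delta\in\mathcal T$, (4) gives

$$\mathbb E_{\mathcal U}\|(1-\Pi_{\mathcal U})\Delta\|^2\le\{1-1/(2C\tau)\}\|\Delta\|^2. \tag{11}$$

Let $\zeta_i$ be the value of $\zeta$ after $i$ repetitions of Step 2. Put $\ell=\hat\pi/\pi$ and $\Delta_i=\Pi_{\mathcal T}\varphi-\ell\zeta_i$.

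Every output $\alpha$ of an operation satisfies $\ell\alpha\in\mathcal T$. For $\mathrm{Decision}_s$ this is Lemma 1. For $\mathrm{Visit}_s$ it follows from $\ell\hat D_s=D_s\,(\ell\circ e_s)$, which is a consequence of (5). Thus $\Delta_i$ and $\ell\hat\zeta$ lie in $\mathcal T$.

**Part (a).** Here $\ell=1$ and $\Delta_0=\varphi-\varphi^*$, so $\|\Delta_0\|^2=V_0-V^*$. Each repetition replaces $\Delta$ by $(1-\Pi_{\mathcal U})\Delta$. Step 3 gives

$$\varphi-\hat\zeta=\varphi^*+(1-\Pi_{\mathcal S})\Delta_K .$$

The last term lies in $\mathcal T\ominus\mathcal S$, so it is uncorrelated with $\varphi^*$. Now apply (11).

**Part (b).** Let $\ell_s=\prod_{r\le s}\hat g_r/g_r$. Since $E[\ell\hat\zeta]=0$ and $\ell_s-\ell_{s-1}\in\mathcal S_s$,

$$P\hat\zeta=-\sum_sE[(\ell_s-\ell_{s-1})\,\Pi_{\mathcal S_s}\hat\zeta].$$

Let $f$ be the input and $\hat u$ the fit at time $s$ of Step 3. The centering term at time $s$, and everything subtracted afterwards, is a function of $H_s$. Hence $\Pi_{\mathcal S_s}\hat\zeta=\Pi_{\mathcal S_s}(E[f\mid A_s,H_s]-\hat u)$, which has norm at most $\xi_s$. Also $\|\ell_s-\ell_{s-1}\|\le e^\eta\|\hat g_s/g_s-1\|$.

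**Part (c).** Write $\lesssim$ for inequality up to a universal factor, and take $\eta\le1$. Suppose an operation aimed at $\mathcal U$ has input $f$, output $\alpha$ and error $\delta'$. We claim that

$$\|\ell\alpha-\Pi_{\mathcal U}f\|\lesssim\delta'+\eta\|f\|. \tag{12}$$

For $\mathrm{Visit}_s$, let $\hat\Pi$ be the projection on $\ell^{-1}\mathcal V_s$, so that $\|\alpha-\hat\Pi f\|=\delta'$. In the identity

$$\hat\Pi-\Pi_{\mathcal U}=(1-\Pi_{\mathcal U})\hat\Pi-\Pi_{\mathcal U}(1-\hat\Pi),$$

each term has operator norm at most $e^\eta-1$. For $\mathrm{Decision}_s$, we have $\alpha=\Pi_{\mathcal S_s}\hat u+E[(1-\hat g_s/g_s)\hat u\mid H_s]$ and $\|\Pi_{\mathcal S_s}(\hat u-f)\|\le\delta'$. In both cases $\|\alpha\|\lesssim\|f\|+\delta'$ and $|\ell-1|\lesssim\eta$, so (12) follows.

Put $\epsilon=\delta+\|\hat\varphi-\varphi\|+\eta\|\varphi\|$. By (12), $\|\Delta_0\|\lesssim\|\varphi\|+\tau\epsilon$. The input at repetition $i$ is

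$$\hat\varphi-\zeta_{i-1}=(\varphi-\Pi_{\mathcal T}\varphi)+\Delta_{i-1}+(\hat\varphi-\varphi)+(\ell-1)\zeta_{i-1},$$

and $\Pi_{\mathcal U}$ annihilates the first term. By (11), (12) and Minkowski's inequality, there is a universal $c_1$ such that

$$|\!|\!|\Delta_i|\!|\!|\le\{1-1/(4C\tau)+c_1\eta\}\,|\!|\!|\Delta_{i-1}|\!|\!|+c_1\epsilon .$$

If $c_1\eta\le1/(8C\tau)$, this gives $|\!|\!|\Delta_K|\!|\!|\lesssim e^{-K/(8C\tau)}\|\varphi\|+C\tau\epsilon$.

By (12), each update in Step 3 replaces $\ell\zeta$ by $(1-\Pi_{\mathcal S_s})\ell\zeta$, up to an error $\lesssim\xi_s+\eta\|\ell\zeta\|$. Since $\eta\tau\le1$, summing over the $\tau$ updates gives

$$|\!|\!|\ell\hat\zeta-(1-\Pi_{\mathcal S})(\Pi_{\mathcal T}\varphi-\Delta_K)|\!|\!|\lesssim\tau\epsilon+|\!|\!|\Delta_K|\!|\!| .$$

Finally, $\|\hat\zeta-\ell\hat\zeta\|\lesssim\eta\|\ell\hat\zeta\|$ and $(1-\Pi_{\mathcal S})\Pi_{\mathcal T}\varphi=\varphi-\varphi^*$. These prove (c). ∎

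**Proof of Corollary 1.** In both cases $C$ is bounded, by Theorem 1. In each fold,

$$\hat\theta-\theta=(P_n-P)\varphi^*+(P_n-P)(\hat\varphi-\hat\zeta-\varphi^*)+(P\hat\varphi-\theta)-P\hat\zeta .$$

The second term is $o_P(n^{-1/2})$ by Theorem 2(c) and Chebyshev's inequality, applied conditionally on the fitted functions. The last two are $o_P(n^{-1/2})$ by assumption and Theorem 2(b). Average over the folds. For fixed $P$, the central limit theorem and Proposition 1 give the last claim. ∎

### S4 Proofs for Section 4

Here $D_s=R_s/p-1$ and $\mathcal S_s\subset\mathcal V_s$. Suppose that $f\in L_2(P)$ satisfies

$$\bar E[f\mid\bar Y_{\tau+1}]=Y_{t+1}-\theta. \tag{13}$$

Along a submodel with score $\bar E[\kappa\mid X]+v$, where $v\in\mathcal S$, the derivative of $\theta$ is $\bar E[f\kappa]$. Hence $\varphi^*-\theta=f-\Pi_{\mathcal T}f$, and $V^*\le\|f\|^2$.

**Proof of Proposition 2.** Put $U_j=Y_{t+j+1}-\theta$ and $T_j=R_{t+j}/p$. For nonnegative weights $a_1,\dots,a_m$ with sum one, the function

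$$f=T_0\sum_{j=1}^ma_jT_j(U_0-U_j)+\sum_{j=1}^ma_jT_jU_j=:f_1+f_2$$

satisfies (13). For any functions $b_j$ of the outcomes,

$$\Big\|\sum_ja_jT_jb_j\Big\|^2\le p^{-1}\sum_ja_j^2\|b_j\|^2+\Big(\sum_ja_j\|b_j\|\Big)^2. \tag{14}$$

Also $\varphi=\mu+T_0(Y_{t+1}-\mu)$, where $\mu=\bar E[Y_{t+1}\mid H_t]$.

For (a), we have $\mu=\theta$, so $V_0=1/p$. Take $m=\tau-1$ and $a_j=1/m$. Then $\|f_1\|\to0$ as $\varrho\uparrow1$, and $\|f_2\|^2\le1+1/(pm)$.

For (b), take $m=\lfloor1/p\rfloor$, $S=\sum_{j\le m}1/j$ and $a_j=1/(jS)$. Then $\max\{2,\log(1/p)\}\le S\le1/p$. Since $\|U_0-U_j\|^2\le2pj$, (14) gives

$$\|f_1\|^2\le\frac1p\Big(\frac2S+\frac8{S^2}\Big)\le\frac6{pS},\qquad\|f_2\|^2\le\frac2{pS^2}+1\le\frac2{pS}.$$

So $V^*\le15/(pS)$. With probability at least $(1-p)^m\ge1/4$, no visit in $[t-m,t-1]$ is attended. On that event, the variance of $Y_{t+1}$ given $H_t$ is at least $1-e^{-2}$. Hence $V_0\ge1/(5p)$. ∎

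**Proof of Theorem 3(a).** In this proof, constants in $\lesssim$ depend only on $(p,k,\Lambda)$.

*A bounded window nearly suffices.* Let $X_I$ denote the visits in $I=[t-w,t+w]\cap[1,\tau]$. These data follow a model of the same kind. Let $\psi(X_I)$ be its efficient influence function, and put $V^*_w=\|\psi\|^2$. With $f=R_t(Y_{t+1}-\theta)/p$, we have $V_w^*=E[f\psi]$ and $\|f\|^2\le1/p$.

By Theorem 1, $f=\varphi^*-\theta+\sum_s\zeta_s$, with $\zeta_s\in\mathcal V_s$ and $\sum_s\|\zeta_s\|^2\le2C/p$. Also $\psi\perp\mathcal V_s$ for $s\notin I$. Therefore

$$V_w^*\le\|\psi\|\sqrt{V^*}+\sum_{s\in I}\|\zeta_s\|\,\|\Pi_{\mathcal V_s}\psi\|. \tag{15}$$

Fix $s\in I$ and put $d=w-|s-t|$. We claim that $\|\Pi_{\mathcal V_s}\psi\|\lesssim(1+d)^{-2}\|\psi\|$. This is trivial for $d=0$. For $d\ge1$, let $G$ be the event that each of $[s-d,s-1]$ and $[s+1,s+d]$ either contains a run or extends outside $[1,\tau]$. Lemma 2(d), applied to $X_I$, gives

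$$\|1_{G^c}\Pi_{\mathcal V_s}\psi\|^2\le\|1_{G^c}\psi\|^2\le2(1-p^k)^{\lfloor d/k\rfloor}\|\psi\|^2 .$$

The density of $Y_{s+1}$ given $e_sX$ is $q(x)/q(e_sx)=q_{>s-1}(x)/q_{>s-1}(e_sx)$. On $G$, apply part 2 of A3 to the numerator and the denominator, first on $(s-d-1,s-1]$ and then on $(s,s+d]$. Skip a side that extends outside $[1,\tau]$, since all the data on that side lie in $I$. This shows that the density is within a factor $\exp(\pm4\Lambda/d^2)$ of a function of $X_I$.

By averaging over the visits outside $I$, the density is within a factor $\exp(\pm8\Lambda/d^2)$ of the density of $Y_{s+1}$ given $e_sX_I$. Since $E[D_s\psi\mid e_sX_I]=0$, on $G$ we have

$$|E[D_s\psi\mid e_sX]|\le(e^{8\Lambda/d^2}-1)\,E[\,|D_s\psi|\mid e_sX].$$

By (3) and Cauchy–Schwarz, $\|1_G\Pi_{\mathcal V_s}\psi\|\le(e^{8\Lambda/d^2}-1)\|\psi\|$. This proves the claim.

Insert the claim in (15) and average over $w=1,\dots,w_0$:

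$$\min_{w\le w_0}\sqrt{V^*_w}-\sqrt{V^*}\lesssim w_0^{-1}\sum_{|s-t|\le w_0}\|\zeta_s\|\lesssim w_0^{-1/2}.$$

So for each $\epsilon>0$ there is $w_0(\epsilon,p,k,\Lambda)$ such that $V^*_w\le V^*+\epsilon$ for some $w\le w_0$.

*A finite list nearly suffices.* For a given $I$, let $\mathcal F$ be the set of functions of $X_I$ whose mean over the visit indicators equals $y_{t+1}$ for every outcome sequence. For a law $\nu$ of the outcomes in the window, let $\mathsf v(\nu)=\inf_{\phi\in\mathcal F}E_\nu\phi^2$. At the true law, $\mathsf v\le V_w^*+\theta^2$. Indeed, $\theta+\psi$ differs from $\theta+f$ by a sum of terms $D_su(e_sX_I)$, and so lies in $\mathcal F$.

The function $\mathsf v$ is a finite infimum of linear functions on a simplex, so it is concave and upper semicontinuous. A finite concave function on a polytope is also lower semicontinuous (Rockafellar, 1970, Theorem 10.2). The sets $\{\nu:E_\nu\phi^2<\mathsf v(\nu)+\epsilon\}$ therefore form an open cover of the simplex, and finitely many of them suffice.

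Only finitely many window shapes occur for $w\le w_0$. We thus have a list of bounded functions with mean $\theta$, one of which has variance at most $V^*+2\epsilon$. The list does not depend on the outcome law, and its size and bound depend only on $(\epsilon,p,k,\Lambda,\mathcal Y)$.

Use $\lceil\sqrt n\rceil$ records to select the function with the smallest empirical second moment, and average it over the other records. This estimator is unbiased and satisfies $n\,\mathbb E(\hat\theta-\theta)^2\le V^*+2\epsilon+o(1)$ uniformly. Let $\epsilon\to0$ slowly with $n$. ∎

**Proof of Theorem 3(b).** Put $\bar p=1-p$, $m=\tau-1$ and $v=1+\bar p^2/p=p+\bar p/p$. Under $P_\beta$, let $Y_2,\dots,Y_\tau$ be independent $N(\beta/\sqrt m,1)$ variables, and let

$$Y_{\tau+1}=m^{-1/2}\sum_{s=1}^mY_{s+1}+\beta\bar p^2/p+p^\tau\xi,$$

where $\xi$ is an independent standard normal. Then $\theta=v\beta$.

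Let $U_s$ denote the centered outcomes. The function

$$f=\frac1{p(1+\bar p)}\Big\{R_\tau U_{\tau+1}+(1-R_\tau)\,m^{-1/2}\sum_{s=1}^mR_sU_{s+1}+p\bar p\,\xi\prod_{s=1}^\tau R_s\Big\}$$

depends only on the observed record and satisfies (13). Its second moment does not depend on $\beta$ and tends to $1/\{p(1+\bar p)\}$. So $\sup_\beta V^*(P_\beta)\le1/\{p(1+\bar p)\}+o(1)$.

Given the visit patterns, the data follow a Gaussian linear model in $\beta$. If a fraction $u$ of the first $m$ visits is missed, the record carries information

$$\iota=1-u+R_\tau\frac{(u+\bar p^2/p)^2}{u+p^{2\tau}} .$$

We have $u\to\bar p$ in probability. Also $1/u\le m$ when $u>0$, and $P(u<\bar p/2)$ is exponentially small in $m$. Hence $E[\iota\mid u>0]\to p+\bar p/p=v$.

Under the prior $\beta\sim N(0,a)$, the Bayes risk for $\theta$ is $v^2\,\mathbb E[(a^{-1}+\sum_{i\le n}\iota_i)^{-1}]$. All $n$ records have $u>0$ with probability at least $1-np^m$, which tends to one. Restrict to this event, apply Jensen's inequality, and let $a\to\infty$. This gives

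$$\inf_{\hat\theta}\sup_\beta n\,\mathbb E_\beta(\hat\theta-\theta)^2\ge v-o(1).$$

The result follows from $vp(1+\bar p)=1+\bar p^3$. ∎
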